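# A Sharp Necessary Condition for Voltage Instability in Lossy Meshed Systems with Voltage-Regulating Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $C$-index of Wang, Cui and Wang certifies a nonsingular power flow Jacobian when it exceeds one, provided that no generator regulates its voltage. This paper determines what the index certifies when generators do regulate. We consider balanced reciprocal networks of any topology, with nonzero no-load voltages and line impedance angles in $[\phi,\pi/2]$, where $\phi>0$. Active powers are scheduled and reactive outputs are nonincreasing in voltage, which covers PQ buses, PV buses with reactive limits, and volt-var curves of any slope. The correct threshold is $1/\sin\phi$. At most one power flow solution lies above it. That solution is not a saddle-node or limit-induced bifurcation point, and it can be approximated with polynomially many arithmetic operations and scalar equation solves. For a class of first-order regulator, droop and load models, it is asymptotically stable for all gains and time constants, and it attracts every trajectory whose index stays above the threshold by a fixed margin. If $\phi<\pi/2$, lowering the threshold by any amount admits multiple solutions, both bifurcations and unstable equilibria, and makes finding a solution NP-hard.

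## I. Introduction

Distributed generators (DGs) are increasingly required to support voltage. Their reactive outputs then depend on the network state, switch at limits, and interact with load recovery. An operating point can be lost when a limit is reached [2], or through oscillation, while the usual Jacobian remains nonsingular. An online stability index should anticipate all of these events.

Wang, Cui and Wang [1] proved that, with constant-power and constant-current DGs, the Jacobian can be singular only if their $C$-index is at most one. They identified voltage-regulating DGs as an important extension and suggested approximating them by fixed sources.

Later work covers parts of this problem. The fixed-point conditions in [3]–[6] concern PQ buses fed by fixed voltage phasors. Reference [7] admits PV buses in lossless radial networks. The certificate in [8] admits volt-var control, but it restricts the slopes and does not give uniqueness. Reference [9] uses convexity of an energy function for lossless networks, and for PQ networks with a uniform $R/X$ ratio. The closest approach to ours is the monotone operator method of [10]. It handles lossy networks with fixed PV and PQ bus types, on a domain computed for each network by semidefinite programming. Small-signal stability under unknown load time constants is tested numerically in [11]. General AC feasibility is strongly NP-hard [12].

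This paper proves an explicit condition that holds on lossy meshed networks for all regulator slopes and all patterns of active limits. The same inequality governs uniqueness, static bifurcations, large-signal dynamics and computation, and its constant cannot be improved. As in [1], it needs only the network matrix and the present voltage and current magnitudes.

Section II gives the model and the condition, and Section III proves the guarantees. Section IV establishes sharpness. Section V discusses interpretation and limitations, and Section VI concludes.

## II. Distribution System Model and Proposed Necessary Condition

We use the per-phase model of [1], with a slack bus and $n$ other buses after tie buses are eliminated:

$$V=E-ZI. \tag{1}$$

The currents $I$ leave the network. DGs with prescribed current phasors are included in the no-load voltage $E$. We assume throughout that $Y=Z^{-1}=G-jB$, where $G$ and $B$ are real symmetric and

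$$B\succ0,\qquad 0\preceq G\preceq B\cot\phi,\qquad 0<\phi\le\pi/2. \tag{2}$$

This holds for every connected network of lines with impedance angles in $[\phi,\pi/2]$. Indeed, impose voltages $x$ on the retained buses and ground the slack bus. Then $\sum_i x_i^*(Yx)_i$ is the sum, over all lines, of the admittance times the squared magnitude of the voltage drop. Shunts are also allowed whenever (2) holds.

A *state* is a vector $V$ with nonzero entries. It determines $I$ and the generated powers $p_i+jq_i=-V_iI_i^*$. With $J=-jI$, the model becomes

$$jY(V-E)=J,\qquad J_i=\frac{q_i+jp_i}{V_i^*}. \tag{3}$$

We write $\langle x,y\rangle=\operatorname{Re}\sum_i x_i^*y_i$. Since $G$ is real symmetric,

$$\langle x,jYx\rangle=\langle x,Bx\rangle. \tag{4}$$

Each bus has a schedule $p_i^0$ and a *characteristic* $\Gamma_i\subset\mathbb R^2$, which is a complete nonincreasing curve. This means that $(\nu-\nu')(q-q')\le0$ for any two of its points, and that $(\nu,q)\mapsto\nu-q$ maps it homeomorphically onto $\mathbb R$. A state is a *solution* if

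$$p_i=p_i^0,\qquad (|V_i|^2,q_i)\in\Gamma_i,\qquad i=1,\dots,n. \tag{5}$$

A horizontal line gives a PQ bus, and a vertical line gives a PV bus. A vertical segment with two horizontal rays gives a PV bus with reactive limits. Volt-var curves may have deadbands and saturation.

The index of [1] is

$$C=\min_h\frac{|V_h|}{\sum_i|Z_{hi}I_i|}.$$

The proposed necessary condition for voltage instability is

$$C\le\frac1{\sin\phi}. \tag{6}$$

For a network of lines we may take $1/\sin\phi=\sqrt{1+\max(R/X)^2}$. We prove the guarantees on the open set

$$\Omega=\{V: D\prec B\},\qquad D=\operatorname{diag}(d_i),\quad d_i=|I_i|/|V_i|,$$

which contains every state that violates (6).

## III. Main Result in Systems with Voltage-Regulating DGs

### A. Network and Bus Inequalities

**Lemma 1.** Every state satisfies $D\preceq B/(C\sin\phi)$. In particular, $C>1/\sin\phi$ implies $V\in\Omega$.

*Proof.* Write $B^{-1/2}GB^{-1/2}=O\operatorname{diag}(\cot\vartheta_k)O^T$ with $O$ orthogonal and $\vartheta_k\in[\phi,\pi/2]$. With $M=B^{-1/2}O$,

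$$B^{-1}=MM^T,\qquad Z=M\operatorname{diag}(e^{j\vartheta_k}\sin\vartheta_k)M^T.$$

On $[\phi,\pi/2]$ we have $\sin\vartheta\cos(\vartheta-\phi)-\sin\phi=\cos\vartheta\sin(\vartheta-\phi)\ge0$. Hence $\operatorname{Re}(e^{-j\phi}Z)\succeq B^{-1}\sin\phi$. Let $|Z|$ denote entrywise moduli and $\rho$ the spectral radius. Then

$$\sin\phi\;\lambda_{\max}(D^{1/2}B^{-1}D^{1/2})\le\rho(D^{1/2}|Z|D^{1/2})=\rho(|Z|D)\le 1/C.$$

The last step uses the entrywise inequality $|Z|D|V|\le|V|/C$. ∎

Write $V_i=e^{a_i+j\theta_i}$ and $s_i=|V_iI_i|$.

**Lemma 2.** Every first-order variation of (1) with $\delta E=0$ satisfies

$$\langle\delta V,(B-D)\delta V\rangle\le\sum_i\pi_i,\qquad \pi_i=\delta a_i\,\delta q_i+\delta\theta_i\,\delta p_i. \tag{7}$$

At any bus where $I_i\ne0$ and the angle of $I_i/V_i$ does not vary, one may instead take $\pi_i=\frac12\,\delta(\log d_i)\,\delta s_i$.

*Proof.* By (3) and (4), $\langle\delta V,B\delta V\rangle=\sum_i\langle\delta V_i,\delta J_i\rangle$. Drop the index, and put $w=\delta a+j\delta\theta$ and $\sigma=q+jp$. Then

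$$\delta V^*\delta J=w^*\delta\sigma-\sigma(w^*)^2.$$

Its real part is at most $\delta a\,\delta q+\delta\theta\,\delta p+d|\delta V|^2$.

In the second case, $\delta J=J(w+x)$ with $x=\delta\log d$, and $\delta s=s(x+2\delta a)$. Therefore

$$|\delta V^*\delta J|\le\tfrac s2\big(|w|^2+|w+x|^2\big)=d|\delta V|^2+\tfrac12x\,\delta s.\qquad∎$$

The next lemma compares two points of one characteristic, however far apart they are. The auxiliary variable $u$ is zero at physical states and will be needed for computation. For fixed $p$, put $s(q)=|q+jp|$ and $\chi(q)=q/s(q)$, with $\chi=0$ if $s=0$. The function $\chi$ is nondecreasing and $|\chi|\le1$.

**Lemma 3.** Let $V,\hat V\in\mathbb C$ with $\hat V\ne0$, and let $u\ge0$ and $m=|V|^2+u>0$. Suppose that $(|V|^2+\chi(q)u,\,q)$ and $(|\hat V|^2,\hat q)$ lie on one characteristic. Set

$$J=\frac{(q+jp)V}{m},\quad d=\frac{s(q)}m,\quad \hat J=\frac{(\hat q+jp)\hat V}{|\hat V|^2},\quad \hat d=\frac{s(\hat q)}{|\hat V|^2}.$$

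Then $\Delta=V-\hat V$ satisfies

$$2\langle\Delta,J-\hat J\rangle+u(d-\hat d)\le(d+\hat d)|\Delta|^2. \tag{8}$$

*Proof.* Fix $V,\hat V,u$. Let $\Phi(q,\hat q)$ be the right side of (8) minus the left side, viewed as a function on $\mathbb R^2$.

First let $q=\hat q$. In $\mathbb C\times\mathbb R$, put $x=(V,\sqrt u)$, $\hat x=(\hat V,0)$, $y=(J,d\sqrt u)$ and $\hat y=(\hat J,0)$. The points $y,\hat y$ arise from $x,\hat x$ by inversion in the unit sphere, a rotation, and scaling by $s(q)$. The distance formula for inversion gives $|y-\hat y|=(d\hat d)^{1/2}|x-\hat x|$. Thus

$$\Phi(q,q)=(d+\hat d)|x-\hat x|^2-2\langle x-\hat x,y-\hat y\rangle\ge0.$$

Next put $\nu(b)=|V|^2+\chi(b)u$, which is nondecreasing in $b$. The function $\Phi$ is Lipschitz, and apart from a possible corner at zero,

$$\frac{\partial\Phi}{\partial q}=-\frac{\nu(q)-|\hat V|^2+(1-\chi(q))|\Delta|^2}{m},\qquad
\frac{\partial\Phi}{\partial\hat q}=\frac{\nu(\hat q)-|\hat V|^2-(1-\chi(\hat q))|\Delta|^2}{|\hat V|^2}.$$

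If $q<\hat q$, the characteristic gives $\nu(q)\ge|\hat V|^2$. Then $\Phi(\cdot,\hat q)$ is nonincreasing on $[q,\hat q]$, so $\Phi(q,\hat q)\ge\Phi(\hat q,\hat q)\ge0$.

If $q>\hat q$, it gives $\nu(q)\le|\hat V|^2$. Then $\Phi(q,\cdot)$ is nonincreasing on $[\hat q,q]$, so $\Phi(q,\hat q)\ge\Phi(q,q)\ge0$. ∎

### B. Application to Power Flow Analysis

To represent changes in reactive demand, replace $q_i$ in (5) by $q_i-\beta_i$. A solution *persists* if all nearby data $(E,p^0,\beta)$ have exactly one nearby solution, and this solution is Lipschitz in the data. Persistence excludes saddle-node and limit-induced bifurcations, at which two solutions merge and vanish.

**Theorem 1.** Under (2), for any characteristics:

(a) At most one solution lies in $\Omega$.

(b) A solution in $\Omega$ persists. Hence any solution that fails to persist satisfies (6).

*Proof.* (a) Let $V,\hat V\in\Omega$ be solutions and $\Delta=V-\hat V$. Equations (3), (4) and Lemma 3 with $u=0$ give

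$$\langle\Delta,B\Delta\rangle=\langle\Delta,J-\hat J\rangle\le\tfrac12\langle\Delta,(D+\hat D)\Delta\rangle.$$

Since $D+\hat D\prec2B$, we have $\Delta=0$.

(b) Consider the triples $(V,I,\beta)$ near the solution for which $(|V_i|^2,q_i-\beta_i)\in\Gamma_i$ at every bus. They form a topological manifold of dimension $4n$. Its coordinates are $\theta_i$, $p_i$, $\beta_i$ and the position on $\Gamma_i$. Define $\Pi(V,I,\beta)=(V+ZI,p,\beta)\in\mathbb R^{4n}$.

We claim that, near the solution, the distance between two triples is at most a constant times the distance between their images. Otherwise there are pairs of triples tending to the solution whose normalized differences converge to a unit variation with $\delta E=0$, $\delta p=0$ and $\delta\beta=0$. Monotonicity of $\Gamma_i$ gives $\delta a_i\delta q_i\le0$ in the limit. Lemma 2 then gives $\delta V=0$, and so $\delta I=-Y\delta V=0$. This is a contradiction.

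Thus $\Pi$ is locally injective with a Lipschitz inverse. By invariance of domain, its image contains a neighborhood of the given data. ∎

The solution can be found without an initial guess and without searching over PV/PQ switching patterns. Let $\Lambda\ge2$ bound $\|Y\|$, $\|B^{-1}\|$, $\|E\|$, every $|p_i^0|$, and the absolute coordinates of one point on each $\Gamma_i$. A *scalar solve* finds a point where one $\Gamma_i$ meets the explicit nondecreasing curve (9) below.

**Theorem 2.** Assume (2) and let $\epsilon,\delta\in(0,1)$. One can compute a vector $\bar V$ such that any solution $\hat V$ with $\hat D\preceq(1-\epsilon)B$ satisfies $\|\bar V-\hat V\|\le\delta$. This includes any solution with $C\sin\phi\ge1/(1-\epsilon)$. The number of real arithmetic operations, square roots and scalar solves is polynomial in $n$ and $\log(\Lambda/(\epsilon\delta))$.

*Proof.* We use the ellipsoid method with certificates [13], in the following form. Let $X$ be a compact convex set with a separation oracle, lying in a known ball of radius $R_1$ and containing a ball of radius $R_0$. Let $F$ be any vector field on $X$ with $\|F\|\le M$, and let $\gamma>0$. The method finds points $z_\ell\in X$ and convex weights $\lambda_\ell$ with

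$$\sum_\ell\lambda_\ell\langle F(z_\ell),z_\ell-z\rangle\le\gamma\quad\text{for all }z\in X.$$

Its operations and oracle calls are polynomial in the dimension, $\log(R_1/R_0)$ and $\log(2+MR_1/\gamma)$.

*The set.* Take

$$X=\{(V,y)\in\mathbb C^n\times\mathbb R^n:\ \|V-E\|\le\Lambda^2/\epsilon,\ \ y_i\ge\epsilon/(2\Lambda),\ \ \operatorname{diag}(y)\preceq B\}.$$

It contains a ball of radius $1/(4\Lambda)$, it has $y_i\le\Lambda$, and symmetric Gaussian elimination provides separation.

Put $\hat y_i=\hat d_i+\epsilon/(2\Lambda)$, so that $\operatorname{diag}(\hat y)\preceq B$. For $x=\hat V-E$ and $\|x\|_B^2=\langle x,Bx\rangle$, the Cauchy–Schwarz inequality gives

$$\|x\|_B^2=\langle x,\hat J\rangle\le\sum_i\hat d_i|x_i||\hat V_i|\le(1-\epsilon)\|x\|_B(\|x\|_B+\|E\|_B).$$

Hence $\|x\|_B\le\|E\|_B/\epsilon$, and $(\hat V,\hat y)\in X$.

*The field.* Given $(V,y)\in X$, define at each bus, with $p=p_i^0$,

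$$u_i(q)=\max\{s(q)/y_i-|V_i|^2,\,0\},\qquad \nu_i(q)=|V_i|^2+\chi(q)u_i(q). \tag{9}$$

The function $\nu_i$ is continuous and nondecreasing, and $0\le\nu_i(q)-q/y_i\le2|V_i|^2$. Along $\Gamma_i$, the quantity $\nu-\nu_i(q)$ therefore runs continuously from $-\infty$ to $+\infty$. Choose $q_i$ with $(\nu_i(q_i),q_i)\in\Gamma_i$. Comparison with the given point of $\Gamma_i$ yields

$$|q_i|\le\Lambda+y_i(\Lambda+2|V_i|^2).$$

Set $u_i=u_i(q_i)$, and define $J_i$ and $d_i$ as in Lemma 3. Then $d_i\le y_i$, with equality when $u_i>0$. If $V_i=u_i=0$, then $p_i^0=q_i=0$ and we set $J_i=d_i=0$. Inequality (8) still holds in this case, because its left side is $2\hat q_i\le0$. Define

$$F(V,y)=\big(jY(V-E)-J,\ -u/2\big).$$

Its norm is bounded by a polynomial in $n\Lambda/\epsilon$.

*The estimate.* Let $\Delta=V-\hat V$. Since $u_i(y_i-\hat y_i)\le u_i(d_i-\hat d_i)$, inequality (8) gives

$$\langle F(V,y),(V,y)-(\hat V,\hat y)\rangle\ge\langle\Delta,B\Delta\rangle-\tfrac12\sum_i(d_i+\hat d_i)|\Delta_i|^2\ge\frac{\epsilon}{2\Lambda}\|\Delta\|^2.$$

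Take $\gamma=\epsilon\delta^2/(2\Lambda)$, and let $\bar V$ be the voltage part of $\sum_\ell\lambda_\ell z_\ell$. Convexity of the squared norm completes the proof. ∎

### C. Generalization to Systems with Regulator and Load Dynamics

We now let (1) hold at every instant while the devices evolve. Each bus either is a recovering load or has one active law and one reactive law from the following list. All parameters may differ between buses.

- **Fixed active power:** $p=p^0$.
- **Frequency droop:** $\dot\theta=\kappa(p^0-p)$, with $\kappa>0$.
- **Instantaneous regulation:** $(|V|^2,q)\in\Gamma$.
- **Dynamic regulation:** $\dot q=g(q,a):=f(e^{2a})-kq$ on $[q^-,q^+]$, except that $\dot q=0$ when $q$ is at a limit and $g$ points outward. The limits may be infinite. Here $k\ge0$, and $f:\mathbb R\to\mathbb R$ is locally Lipschitz and nonincreasing. If $k=0$, then $f$ is strictly decreasing and has a zero.
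- **Recovering load:** $I=\omega dV$ and $\tau\dot d=s^0/|V|^2-d$, with fixed $|\omega|=1$ and $d,\tau,s^0>0$.

Dynamic regulation is lagged volt-var control when $k>0$ and integral voltage control when $k=0$. In both cases its rest points form a characteristic. A recovering load at rest is a PQ bus. The equilibria are therefore the solutions of a system (5). A state is *admissible* if it satisfies the algebraic laws and the limits.

We use storage functions for products of time derivatives, an idea known as $\delta$-passivity [14]. For a dynamic regulator whose $a$ stays in $[a_-,a_+]$, define

$$W(q,a)=\int_a^{a_+}\max\{g(q,\alpha),0\}\,d\alpha+\int_{a_-}^a\max\{-g(q,\alpha),0\}\,d\alpha.$$

This function is nonnegative and locally Lipschitz. It vanishes where $g=0$, and $\partial W/\partial a=-g$.

**Lemma 4.** Every Lipschitz motion of a dynamic regulator with $a\in[a_-,a_+]$ satisfies $\int_0^T\dot a\dot q\,dt\le W(q(0),a(0))$.

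*Proof.* If $\dot q>0$, then $g(q,a)>0$. The second integral in $W$ vanishes nearby, and the first is nonincreasing in $q$. So the motion of $q$ does not increase $W$. The case $\dot q<0$ is symmetric, and $\dot q=0$ contributes nothing. Hence $\dot W\le-g\dot a$ almost everywhere, and

$$\int_0^Tg\dot a\,dt\le W(0)-W(T).$$

It remains to show that $\int_0^T(\dot q-g)\dot a\,dt\le W(T)$. The integrand vanishes except when $q$ is blocked at a limit.

Consider a maximal subinterval of $[0,T]$ on which $g(q^+,a(t))>0$. There $q$ is nondecreasing, so the blocked times form a final segment, possibly empty, with endpoints $t'\le t''$. This segment contributes $W(t'')-W(t')\le W(t'')$. Either $g=0$ at $t''$, so that $W(t'')=0$, or $t''=T$ and $g>0$ there. The lower limit is symmetric. Thus at most one segment contributes a positive amount, and that amount is at most $W(T)$. ∎

**Theorem 3.** Under (2), for all parameters of the above models:

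(a) Every admissible state in $\Omega$ starts a unique trajectory, which continues as long as it stays in a compact subset of $\Omega$.

(b) If a trajectory stays in a compact subset of $\Omega$, then a solution exists in $\Omega$ and the trajectory converges to it.

(c) A solution in $\Omega$ is asymptotically stable.

If all $E_h\ne0$, a maximal trajectory that starts in $\Omega$ can therefore end in finite time, or fail to converge to a solution, only if $\inf_tC\le1/\sin\phi$.

*Proof.* (a) Let $\zeta\in\mathbb R^N$ collect the differential variables. The nearby pairs $(V,I)$ that satisfy the algebraic device laws form a topological manifold of dimension $2n+N$. Apply the proof of Theorem 1(b) to the map $(V,I)\mapsto(V+ZI,\zeta)$. A limiting variation has $\delta E=0$ and $\delta\zeta=0$, so every $\pi_i\le0$, using the second form of $\pi_i$ at recovering loads.

Hence $V$ is locally a Lipschitz function of $\zeta$. The dynamics is locally a Lipschitz differential equation projected onto a box. Such an equation has a unique forward solution [15].

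For droop put $W=\kappa(p-p^0)^2/2$, so that $\dot\theta\dot p=-\dot W$. For a recovering load put

$$W=\frac{s-s^0-s^0\log(s/s^0)}{2\tau}\ge0,\qquad\text{so that}\qquad \frac{\dot d\,\dot s}{2d}=-\dot W.$$

Instantaneous regulation has $\dot a\dot q\le0$. On a compact subset of $\Omega$, the eigenvalues of $B-D$ are at least some $\mu>0$. Lemmas 2 and 4 give

$$\mu\int_{t_0}^{t_1}\|\dot V\|^2dt\le\sum W(t_0), \tag{10}$$

where the sum runs over the dynamic laws. At a finite end time, $V$ thus has a limit. The limit is admissible, since $\dot d\ge-d/\tau$ keeps the load admittances positive. So the trajectory can be continued.

(b) We first note that if trajectory pieces of unit duration converge uniformly to a constant state, then that state is a solution. The algebraic laws pass to the limit. If a differential law were not at rest there, its variable would move in one direction at a speed bounded away from zero, contradicting uniform convergence.

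By (10), $\int_t^{t+1}\|\dot V\|\to0$ as $t\to\infty$. Every limit point of the trajectory is therefore a solution in $\Omega$. By Theorem 1(a), there is only one.

(c) Let $\hat V\in\Omega$ be a solution. Call a dynamic regulator *saturated* if $g\ne0$ at $\hat V$. Take any closed ball around $\hat V$ in $\Omega$, small enough that speeds are bounded on it and $g$ stays away from zero for saturated regulators.

Suppose that trajectories with $V^\ell(0)\to\hat V$ first reach its boundary at times $T_\ell$. The saturated regulators reach their limits by times $t_\ell\to0$ and stay there until $T_\ell$. Their terms can then be omitted from (10). All other storages at $t_\ell$ tend to zero, so

$$\int_{t_\ell}^{T_\ell}\|\dot V^\ell\|^2dt\to0.$$

The Cauchy–Schwarz inequality forces $T_\ell\to\infty$. A subsequence of the pieces on $[T_\ell-1,T_\ell]$ converges uniformly to a point on the boundary of the ball. This is a second solution in $\Omega$, a contradiction. Thus $\hat V$ is stable, and (b) gives attraction.

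Finally, $C\ge c>1/\sin\phi$ implies $|V_h-E_h|\le|V_h|/c$. When $E_h\neq0$, this bounds $|V_h|$ above and away from zero. By Lemma 1, $\{C\ge c\}$ is then a compact subset of $\Omega$. ∎

Equipment ratings can guarantee the hypothesis in advance.

**Corollary 1.** Assume (2), $E_i\ne0$, and $|p_i^0+jq|\le\bar s_i$ on $\Gamma_i$ for all $i$. If

$$\xi:=\max_h\sum_i\frac{|Z_{hi}|\bar s_i}{|E_h||E_i|}<\frac{\sin\phi}{(1+\sin\phi)^2}, \tag{11}$$

then a solution with $C>1/\sin\phi$ exists. It attracts every trajectory that respects the ratings $s_i\le\bar s_i$ and starts with $|V_i-E_i|\le|E_i|/2$ for all $i$.

*Proof.* Let $r$ be the smaller root of $r(1-r)=\xi$, so that $r<\sin\phi/(1+\sin\phi)$. Put $\varrho=\max_i|V_i-E_i|/|E_i|$. Within the ratings, and for $\varrho<1$,

$$\sum_i|Z_{hi}I_i|\le\frac{\xi|E_h|}{1-\varrho}.$$

Send $V$ to the set of all $E-ZI$ with $I$ allowed by (5) at the voltages $V$. This map takes the polydisc $\varrho\le r$ into itself, has nonempty convex values, and has a closed graph. Kakutani's theorem gives a solution, and it has $C\ge(1-r)/r>1/\sin\phi$.

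Along the stated trajectories, the same estimate excludes $r<\varrho<1-r$. By continuity $\varrho\le r$ at all times, and Theorem 3 applies. ∎

*Remark 1.* For PQ buses alone, the corresponding condition of [4] is $\xi<1/4$. Table I shows the price of allowing arbitrary regulator slopes and time constants. It is about 3% when every line has $X\ge R$.

**Table I. Thresholds for a network of lines**

| Smallest $X/R$ | Threshold in (6) | Bound in (11) |
|---|---|---|
| 1/3 | 3.162 | 0.1825 |
| 1/2 | 2.236 | 0.2135 |
| 1 | 1.414 | 0.2426 |
| 2 | 1.118 | 0.2492 |
| ∞ | 1 | 0.25 |

## IV. Case Studies

The following systems are treated analytically. They show that the conditions defining $\Omega$ and (6) are sharp.

### A. System With an Arbitrary Admittance Matrix

The $C$-index uses only $Z$, $|V|$ and $|I|$. No test based on these data can certify nonsingularity and stability outside $\Omega$.

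**Proposition 1.** Fix $Y$ satisfying (2), and magnitudes $|V_i|>0$ and $|I_i|$ with $D\not\prec B$. For some $E\in\mathbb C^n$, a system of PV buses has a solution with these magnitudes that has a singular Jacobian or is unstable under frequency droop.

*Proof.* Take $V_i=|V_i|$, $J_i=|I_i|$ and $E=V+ZI$. Then $p_i=0$ and $q_i=d_iV_i^2$. Differentiating $q_i+jp_i=J_iV_i^*$ at fixed voltage magnitudes gives

$$\partial p/\partial\theta=\operatorname{diag}(V)(B-D)\operatorname{diag}(V).$$

This matrix is singular or has a negative eigenvalue. In the latter case the solution is unstable for $\dot\theta=-p$. ∎

### B. System With One Voltage-Regulating DG

Let a source $U$ feed one bus through an impedance $z$ of angle $\psi\in(0,\pi/2)$, and let $p=0$. Write $\angle V=\angle U-\psi-\alpha$. Equation (3) gives

$$|V|=\frac{|U|\cos\alpha}{\cos\psi},\qquad q=\frac{|U|^2\cos\alpha\,\sin(\psi+\alpha)}{|z|\cos^2\psi},\qquad \frac{|V|}{|V-U|}=\frac{\cos\alpha}{|\sin(\psi+\alpha)|}. \tag{12}$$

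A PV bus with set point $v$ thus has a solution exactly when $|U|\ge v\cos\psi$. The solutions are $\alpha=\pm\alpha_0$, where $\cos\alpha_0=v\cos\psi/|U|$.

**Proposition 2.** Let $\phi<\pi/2$ and $c<1/\sin\phi$. On a single line of angle $\phi$, each of the following occurs with $C>c$: two distinct solutions, a saddle-node bifurcation, an unstable equilibrium, and a limit-induced bifurcation.

*Proof.* Take $\psi=\phi$ and $\alpha_0>0$ small. The last ratio in (12) is $C$, so both solutions have $C>c$. They merge at $\alpha_0=0$, where $C=1/\sin\phi$.

Near $\alpha=0$, $q$ increases with $\alpha$. Hence $d|V|/dq<0$ at $+\alpha_0$, and this solution is unstable under integral control.

Now place the upper reactive limit at the value of $q$ at $+\alpha_0$, and raise $|U|$ slightly. The nearby regulated state exceeds the limit, and the nearby state at the limit has $|V|>v$. Neither is a solution. If $|U|$ is lowered instead, both are solutions. ∎

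For $\phi=\pi/2$, the nose of a single PQ bus has $C=1$, so (6) is sharp in that case too.

### C. Meshed Systems Just Below the Threshold

**Theorem 4.** Fix $\phi<\pi/2$ and $c<1/\sin\phi$. Consider networks with one slack bus, tie buses, PV buses with $p^0=0$, and lines with angles in $(\phi,\pi/2)$, all with rational data. It is NP-hard to distinguish networks having a solution with $C>c$ from networks having no solution. For some fixed $\delta>0$, it is also NP-hard to find a vector within $\delta$ of a solution, given that one with $C>c$ exists.

*Proof.* We reduce from satisfiability with three distinct variables per clause and at most four occurrences per variable, which is NP-complete [16].

*Construction.* The slack bus has voltage $1$ and forms layer $0$. A bus $x$ in layer $l\ge1$ is joined to *parents* in lower layers. Each such line has impedance $N^l$ times a base impedance, where $N$ is a large constant. Let $U_x$ be the admittance-weighted mean of the parent voltages, and let $z_x$ be the parallel combination of the base impedances. Kirchhoff's current law reads

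$$V_x=U_x+r_x-N^lz_xI_x,\qquad r=\mathcal RV. \tag{13}$$

Here $V$ includes the tie buses, and the linear term $r_x$ accounts for currents to higher layers. Every non-slack bus will have at most four children. Thus $\|\mathcal R\|_\infty=O(1/N)$, uniformly in the formula. We design the network for the ideal case $r=0$. Fix $z$ with angle $\psi\in(\phi,\pi/2)$ and $1/\sin\psi>c$.

Layer 1 has one PV bus per variable, joined to the slack bus with base impedance $z$. Its set point gives a small $\alpha_0>0$ in (12). Its two possible voltages $V^+$ and $V^-$ represent true and false.

Each variable feeds two chains of $L$ tie buses, one bus per layer, where $\pi/L<\pi/2-\phi$. A chain bus is joined to its predecessor with base impedance $z_1$ and to the slack bus with base impedance $z_2$. It multiplies the drop $1-V$ by $\gamma=z_2/(z_1+z_2)$.

Every sufficiently small complex $\eta\ne0$ is the gain of such a chain. To see this, choose $\gamma^L=\eta$ with $|\arg\gamma|\le\pi/L$. Then $z_1/z_2=1/\gamma-1$ has argument smaller than $\pi/2-\phi$ in absolute value, so both line angles can be placed in $(\phi,\pi/2)$.

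Give the two chains gains $\pm\eta$, with $\mu=\eta(V^+-V^-)$ real and positive. Their end voltages $1\mp\eta(1-V)$ represent the two literals. Each increases by $\mu$ when its literal changes from false to true.

Layer $L+2$ has one PV bus per clause, joined to its three literals with base impedances $3z$. With $t$ true literals, its source is $U^0+t\mu/3$. Here $U^0=1+O(|\eta|)$ depends only on the signs in the clause. For small $\eta$, the modulus of the source increases with $t$. Choose the set point $v$ so that

$$|U^0|<v\cos\psi<|U^0+\mu/3|.$$

By (12), the ideal clause bus has a solution exactly when the clause is satisfied.

Take $\alpha_0$, and then $\eta$, so small that at every variable bus and every satisfied clause bus,

$$\frac{|V_x|}{|V_x-U_x|+2|\eta|\max_\pm|1-V^\pm|}>c. \tag{14}$$

This is possible by (12). The properties needed below are finitely many strict inequalities in finitely many constants. We may therefore make the constants rational while keeping the chain gains below $2|\eta|$ in modulus.

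*A solution gives a satisfying assignment.* The PV magnitudes are fixed and the number of layers is constant. Equation (13) gives $\|V\|_\infty=O(1+\|r\|_\infty)$, and hence $\|r\|_\infty=O(1/N)$. Each PV bus obeys (12) with source $U_x+r_x$. For large $N$, every variable voltage is close to $V^+$ or $V^-$, and every clause source is close to its ideal value. So all clauses are satisfied. The assignment can be read from any approximation of a fixed small accuracy.

*A satisfying assignment gives a solution.* For $\|r\|_\infty\le N^{-1/2}$, solve the first equation in (13) layer by layer. Use the assigned branch at each variable and a fixed branch at each clause. The result $V(r)$ is continuous and uniformly close to the ideal voltages. For large $N$, the map $r\mapsto\mathcal RV(r)$ takes this polydisc into itself. Brouwer's theorem gives an exact solution.

To bound its index at a PV bus $h$, ground the slack bus and rotate the currents so that all terms $Z_{hi}I_i$ have the same phase. The resulting voltages $V'$ have $|V_h'|=\sum_i|Z_{hi}I_i|$. They obey (13) with slack voltage zero and unchanged magnitudes $|N^lz_xI_x|$. As before, $\|V'\|_\infty=O(1)$ and $\|\mathcal RV'\|_\infty=O(1/N)$. Passing through the layers bounds $|V_h'|$ by the denominator of (14) plus $o(1)$. Thus $C>c$ for large $N$.

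All estimates are uniform in the formula. So $N$ is a fixed integer, and the reduction takes polynomial time. ∎

## V. Discussions

The factor $1/\sin\phi$ has a physical cause. On a lossy line, additional reactive output stops raising the voltage before the constant-power nose is reached. Beyond that point a regulator acts in the wrong direction. With $R/X=3$ and a 1 p.u. source, (12) places this event at $|V|\approx1.054$ and $C\approx3.16$. The constant-power test $C>1$ would report a wide margin there.

The threshold in Table I is set by the most resistive line. When only a few lines are strongly resistive, the test $D\prec B$ can be much less conservative, and it needs one Cholesky factorization. It resembles the generalized short-circuit ratio used in small-signal converter studies [17], with the present apparent powers as weights.

The results have definite limits. They assume a balanced reciprocal network satisfying (2), and they do not cover volt-watt control. The dynamic models omit inertia, delays, sampled control and electromagnetic transients. Other solutions may exist outside $\Omega$, and a state satisfying (6) need not be unstable. Theorem 2 counts exact real operations and is not offered as a fast practical solver. We do not claim that the rating bound (11) is sharp.

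## VI. Conclusions

For networks satisfying (2), with scheduled active powers and nonincreasing reactive characteristics, voltage regulation moves the critical value of the $C$-index from $1$ to $1/\sin\phi$. At most one solution lies above this value. It persists under changes in load, can be approximated with polynomially many operations and scalar solves, and is stable for the first-order device models considered. For those models, with nonzero no-load voltages, neither collapse nor sustained oscillation can occur while the index keeps a fixed margin above the threshold. When $\phi<\pi/2$, no smaller threshold guarantees uniqueness, persistence or stability, and every smaller threshold admits NP-hard instances.
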